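# WHICH DISTRIBUTION-LEVEL OBJECTIVES ADMIT EFFICIENT PREFERENCE OPTIMIZATION?

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct preference methods learn the optimal KL-regularized policy in polynomial time when it lies in a known log-linear class that the comparisons cover. Goals such as diversity and calibration add a concave function of the policy's mean features at each prompt. Assuming that sparse noisy parities are hard, we determine exactly when the guarantee survives this addition. (i) Under the linear preference model behind IPO, it survives if and only if the added function is quadratic or is nonlinear in only one statistic. For these objectives we give an algorithm that uses one label per prompt and returns a single policy with error $\tilde O(p/n)$, for $p$ parameters and $n$ labels. (ii) Under Bradley–Terry, and under every other nonlinear preference model, it survives only if the added function is affine. The lower bounds apply to all algorithms, on instances that $O(p)$ labels suffice to solve.

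## 1 Introduction

DPO and IPO fit a policy directly to comparisons (Rafailov et al., 2023; Azar et al., 2023). Their theory needs no separate model of the reward: it is enough that the policy class contain the optimum. For a log-linear class the fit is a convex problem, so this one assumption gives both statistical and computational efficiency.

Anonymous (2026) extend preference training to *distribution-level* objectives. They linearize the objective at an anchor policy, insert the resulting reward into the preference loss by *reference tilting*, and refresh the anchor. They prove convergence for convex policy classes with accurate inner solves, and they justify tilting for the tabular class. Neither result covers a parametric model that must generalize across prompts. Their goal, a systematic adaptation of preference methods, therefore raises a prior question:

> *For which distribution-level objectives can any efficient method learn from comparisons, given only that the model can represent the optimal policy?*

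We answer this question for all smooth concave per-prompt objectives and all smooth preference models (Theorem 1).

| Objective | Linear preferences (IPO) | Nonlinear preferences (e.g., DPO) |
|---|---|---|
| Affine | efficient (known) | efficient (known) |
| Quadratic or single-statistic, not affine | **efficient** | **hard** |
| Any other | **hard** | **hard** |

The efficient cases need a new algorithm, because reference tilting can stall at a suboptimal policy even with three responses and unlimited data. Our remedy keeps the tilted margin and changes the direction of the update. We regress the policy's features on the objective's features and move along the residual.

The hard cases come from the freedom of the objective's gradient to oscillate as the policy changes. We use this freedom to cancel every low-degree correlation between the labels and the parameters, so that learning requires solving noisy parities. Under linear preferences the cancellation is possible exactly when the gradient bends some straight line. Under nonlinear preferences, the preference model supplies the bending.

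## 2 Formulation & Main Result

The prompt and response spaces are finite but may be arbitrarily large. The prompt distribution $\rho$ and the reference policy $\pi_{\rm ref}$ have full support.

**The Joint Objective.** Fix a bounded open convex set $\mathcal U\subset\mathbb R^d$ and a convex $C^2$ function $h:\mathcal U\to\mathbb R$ with bounded Hessian. Features $\phi(x,y)\in\mathcal U$ define the *state* $C(x,\pi)=\mathbb E_{y\sim\pi(\cdot|x)}\phi(x,y)$. For $\beta,\lambda>0$ and an unknown reward $r$, the goal is to maximize

$$J(\pi)=\mathbb E_{x\sim\rho,\,y\sim\pi}[r(x,y)]-\beta\,\mathrm{KL}_\rho(\pi\|\pi_{\rm ref})-\lambda\,\mathbb E_{x\sim\rho}\,h(C(x,\pi)),$$

where $\mathrm{KL}_\rho$ is the relative entropy averaged over prompts. This is the per-prompt case of Anonymous (2026). Their linearization reward at an anchor $\pi$ is $r_\Omega(x,y;\pi)=-\lambda\langle\nabla h(C(x,\pi)),\phi(x,y)\rangle$.

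We call $h$ *quadratic* if its Hessian is constant. We call it *single-statistic* if $h(c)=\langle b,c\rangle+f(\langle w,c\rangle)$ for some vectors $b,w$ and scalar function $f$.

**The Comparisons.** A *preference model* is a $C^1$ map $\sigma$ from a symmetric open interval into $(0,1)$, with $\sigma'>0$ and $\sigma(-u)=1-\sigma(u)$. It is *linear* if $\sigma'$ is constant. IPO corresponds to $\sigma(u)=\frac12+u$, and DPO to the logistic function.

Write $\Delta f=f(x,y)-f(x,y')$. Each example consists of a fresh prompt $x\sim\rho$, a pair $(y,y')\sim\nu_x$, and a label $z\sim\mathrm{Bernoulli}(\sigma(\Delta r))$. On compared pairs, $\Delta r$ lies in a known interval $[-R,R]$ in the domain of $\sigma$. Put $\sigma_0=\min_{[-R,R]}\sigma'$, and define

$$(f,g)_x=\mathbb E_{\nu_x}[\Delta f\,\Delta g],\qquad \|f\|_x^2=(f,f)_x .$$

**The Policy Class.** Let $\pi_\theta(y|x)\propto\pi_{\rm ref}(y|x)\exp\langle\theta,\psi(x,y)\rangle$, where $\|\Delta\psi\|_1\le B$. The parameter ranges over a closed convex set $\Theta\subseteq[-1,1]^p$ containing $0$.

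**Assumption 1.** *(i) Realizability: some $\pi^\star=\pi_{\theta^\star}$ with $\theta^\star\in\Theta$ maximizes $J$ over all policies. (ii) Coverage: $\mathrm{Var}_{\pi_\theta(\cdot|x)}(f)\le K\|f\|_x^2$ for all $\theta\in\Theta$, $x$ and $f$.*

If pairs are drawn independently from $\pi_{\rm ref}$, then (ii) holds with $K=\sup\pi_\theta/\pi_{\rm ref}$.

A learner knows the numerical parameters. It may evaluate $\phi,\psi,\nabla h,\sigma$, draw unlabeled samples from $\nu_x$ and $\pi_\theta$, and minimize convex quadratics over $\Theta$. It may output any policy $\hat\pi$, and its time bound also applies to sampling from $\hat\pi$. We count arithmetic operations and ignore rounding.

The pair $(h,\sigma)$ is *efficiently learnable* if some learner achieves $\mathbb E[J(\pi^\star)-J(\hat\pi)]\le\epsilon$ on every instance satisfying Assumption 1, in time polynomial in $p,B,K,\lambda,\beta,1/\beta,1/\sigma_0,1/\epsilon$.

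The lower bounds use a standard average-case hypothesis (Feige, 2002; Alekhnovich, 2003; see Bangachev et al., 2024). Let $\theta\in\{\pm1\}^p$ be a uniform secret. A *noisy $q$-parity* is a uniform $q$-subset $S\subseteq[p]$ together with the label $\prod_{i\in S}\theta_i$, flipped with probability $1/4$.

**Assumption 2.** *For every $\ell$ there is $q\ge3$ such that no algorithm running in time $O(p^\ell)$ distinguishes noisy $q$-parities from uniformly labeled subsets with constant advantage.*

**Theorem 1 (Classification).** *Under Assumption 2, $(h,\sigma)$ is efficiently learnable if and only if*

1. *$h$ is affine, or*
2. *$\sigma$ is linear and $h$ is quadratic or single-statistic.*

*The "if" direction is unconditional.*

**Example 1 (Embedding diversity and calibration).** The diversity and calibration experiments of Anonymous (2026) use $h(c)=\|c\|^2/2$. This objective is efficiently learnable under linear preferences, but not under Bradley–Terry. The same holds for every smooth, convex, non-affine penalty on a scalar confidence gap.

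**Example 2 (Mode coverage).** Let $\phi$ be a soft assignment to at least three modes, so that $\mathcal U$ is the interior of a simplex. For $\delta>0$, the penalties $-\sum_j\log(c_j+\delta)$ and $\sum_j(c_j+\delta)\log(c_j+\delta)$ have nonconstant Hessians of rank at least two. They are hard under every preference model.

## 3 Efficient Optimization via Residualization

### 3.1 The Implicit Reward

Define the *implicit reward* $r_\theta=\beta\langle\theta,\psi\rangle-r_\Omega(\cdot\,;\pi_\theta)$. It is the reward for which $\pi_\theta$ would be optimal.

**Lemma 1 (Implicit reward).** *The policy $\pi_\theta$ maximizes $J$ if and only if $r-r_\theta$ depends only on the prompt. Under Assumption 1, every policy $\pi$ and every $\theta\in\Theta$ satisfy*

$$J(\pi^\star)-J(\pi)\ge\beta\,\mathrm{KL}_\rho(\pi\|\pi^\star),\qquad J(\pi^\star)-J(\pi_\theta)\le\frac K\beta\,\mathbb E_x\|r_\theta-r\|_x^2 .$$

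We may therefore take $r=r_{\theta^\star}$. Since $r_\theta$ is nonlinear in $\theta$, fitting it to labels is a nonconvex problem. Freezing the anchor restores convexity, but can create false fixed points.

**Example 3 (Reference tilting can stall).** Take one prompt, three responses, a uniform reference, and independent reference pairs. Let

$$\psi=(-1,0,1)\log4,\quad \phi=(1,-1,\tfrac12),\quad h(c)=c^2/2,\quad\theta^\star=1,\quad\lambda=56\beta\log4 .$$

Use $\sigma(u)=\frac12+u$ with $\beta$ small. The states of $\pi^\star$ and $\pi_{\rm ref}$ are $5/21$ and $1/6$. Up to constants, the population tilted IPO loss anchored at $\pi_{\rm ref}$ is $\|\beta\theta\psi-r_\Omega(\cdot\,;\pi_{\rm ref})-r\|_x^2$. Its minimizer is

$$1+\frac\lambda\beta\Big(\frac5{21}-\frac16\Big)\frac{\mathrm{Cov}_{\pi_{\rm ref}}(\psi,\phi)}{\mathrm{Var}_{\pi_{\rm ref}}(\psi)}=1-\frac{\lambda}{56\beta\log4}=0 .$$

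The iteration thus stays at $\pi_{\rm ref}$ under every damping schedule. This is consistent with Anonymous (2026): outside the tabular class, the tilted loss need not solve their surrogate problem.

### 3.2 Residualized Reference Tilting

If $h$ is quadratic or single-statistic, there is a matrix $Q\succeq0$ such that

$$\nabla h(c)-\nabla h(c')=\mu(c,c')\,Q(c-c'),\qquad\mu(c,c')\in[0,1].\tag{1}$$

Take $Q=\nabla^2h$ in the first case and $Q=(\sup f'')ww^\top$ in the second. Set

$$\varphi=(\lambda Q)^{1/2}\phi,\qquad L=\lambda\|Q\|_{\rm op}\,\mathrm{diam}(\mathcal U)^2,\qquad\gamma=\beta/K,\qquad\kappa=1+L/\gamma,$$

$$U=1+\sigma_0\big(\beta B+\lambda\sup\|\nabla h\|\,\mathrm{diam}\,\mathcal U\big),\qquad\alpha=\sigma_0\beta/(8U^2).$$

Let $\bar\sigma$ agree with $\sigma$ on $[-R,R]$ and continue with slope $\sigma_0$ outside it.

**Algorithm 1** (Residualized reference tilting). Start from $\theta_1=0$ and $H_0=\alpha^{-2}I$. For $t=1,\dots,n$:

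1. Receive one example $(x,y,y',z)$.
2. Average $\phi$ over $N'$ draws from $\pi_{\theta_t}(\cdot|x)$ to get $\hat C$. Put $\hat r=\beta\langle\theta_t,\psi\rangle+\lambda\langle\nabla h(\hat C),\phi\rangle$.
3. Draw $N$ unlabeled pairs from $\nu_x$ and compute the ridge regression
$$\hat A=\Big(\gamma I+\tfrac1N\textstyle\sum_i\Delta\varphi_i\Delta\varphi_i^\top\Big)^{-1}\tfrac1N\textstyle\sum_i\Delta\varphi_i\Delta\psi_i^\top .$$
4. On the labeled pair, form $v_t=(\bar\sigma(\Delta\hat r)-z)\,(\Delta\psi-\hat A^\top\Delta\varphi)$.
5. Put $H_t=H_{t-1}+v_tv_t^\top$. Let $\theta_{t+1}$ be the projection of $\theta_t-\alpha^{-1}H_t^{-1}v_t$ onto $\Theta$ in the $H_t$-norm.

Return $\pi_{\bar\theta}$, where $\bar\theta=\frac1n\sum_{t\le n}\theta_t$.

For linear preferences and $\hat A=0$, step 4 is the gradient of tilted IPO, up to scale. Subtracting $\hat A^\top\Delta\varphi$ makes the mean of $v_t$ correlate positively with $\theta_t-\theta^\star$, wherever $\theta_t$ lies (Lemma 2).

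**Theorem 2 (Convergence).** *Let Assumption 1 and either condition of Theorem 1 hold. Take $N\ge16\kappa^5$ and $N'\ge1$. Then*

$$\mathbb E\big[J(\pi^\star)-J(\pi_{\bar\theta})\big]\le\frac{K\kappa^3}{\beta}\left[\frac{32U^2p\,\big(1+\log(1+n\kappa^2)\big)}{\sigma_0^2\,n}+16\zeta^2\right],$$

*where $\zeta=0$ if $h$ is quadratic and $\zeta=L/\sqrt{N'}$ otherwise.*

For quadratic objectives, the number of rollouts per prompt is independent of the target accuracy, and there is no error floor. The bound does not depend explicitly on $d$ or on the number of responses.

When pairs are independent draws from $\pi_{\rm ref}$, the linear case also covers arbitrary, possibly non-transitive preferences. Here $r$ is the win rate against $\pi_{\rm ref}$ and $\bar\sigma(u)=\frac12+u$ (Appendix B.3).

## 4 Hardness of the Remaining Cases

### 4.1 Curved Objectives

Call $h$ *$k$-curved* if, for some $c_0\in\mathcal U$ and directions $u,v$, the plane curve

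$$\xi\mapsto(\partial_uh,\partial_vh)(c_0+\xi u),\qquad c_0+\xi u\in\mathcal U,$$

is not contained in the zero set of any nonzero polynomial of degree at most $k$.

**Proposition 1 (Rigidity).** *If $h$ is not $1$-curved, then it is quadratic or single-statistic.*

The entropy penalty in Example 2 is $k$-curved for every $k$ (Appendix C.1).

### 4.2 The Lower Bound

**Theorem 3 (Hardness).** *Let Assumption 2 hold, and consider either setting:*

1. *$\sigma$ is linear and $h$ is $k$-curved. Pairs are independent reference draws, or the learner may adaptively choose $k$ comparisons at each sampled prompt.*
2. *$\sigma$ is nonlinear and $h$ is not affine. The learner receives examples as in Section 2.*

*For every $\ell\ge1$ there are $\epsilon>0$ and a family of instances satisfying Assumption 1 on which no learner running in time $O(p^\ell)$ achieves expected error $\epsilon$. The response set and the parameters $B,K,\lambda,\beta,\sigma_0$ do not depend on $p$.*

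*In setting 2, and in setting 1 when $h$ is analytic, every $\pi_\theta$ can be kept within a factor of two of $\pi_{\rm ref}$.*

Theorem 1 follows. Theorem 2 gives the efficient cases. Every other pair falls under setting 2 or, by Proposition 1, under setting 1 with $k=1$. An efficient learner has a fixed exponent in $p$, which Theorem 3 excludes.

The obstacle is computational. The hard instances have $\theta^\star\in\{\pm1\}^p$. By Hoeffding's inequality and Lemma 1, minimizing the empirical mean of $(\bar\sigma(\Delta r_\theta)-z)^2$ over these $2^p$ candidates reaches error $\epsilon$ from $O(p)$ labels.

## 5 Scope

The classification is worst-case over features and over comparison distributions satisfying coverage. The constants in the hard instances deteriorate with $\ell$, and we make no claim about typical instances. The lower bounds do not apply when the reward is known or has its own efficiently learnable model.

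Our instances for nonlinear preferences compare neighboring responses along a path. Whether quadratic objectives stay hard under Bradley–Terry when pairs must be independent reference draws is open. We also do not classify objectives that pool states across prompts.

# Appendix

## A Related Work

### A.1 Preference Optimization with Function Approximation

Policy realizability is a standard assumption for direct methods (Huang et al., 2024). Linear rewards and log-linear policies are analyzed by Zhu et al. (2023), Nika et al. (2024) and Foster et al. (2025). With KL regularization alone, realizability makes the reward linear in known features. This is the affine row of our classification, which also follows from Kakade et al. (2011). In the other rows, the implicit reward contains a softmax average of the objective's features.

### A.2 Nonlinear Objectives

Hazan et al. (2019) and Anonymous (2026) reduce nonlinear objectives to linear subproblems and return mixtures. They assume that every subproblem can be solved accurately. Xiong and Singh (2025) aggregate several rewards nonlinearly and assume that each reward is linear. We assume a model only for the final policy. Example 3 is analogous to the failure of off-policy bootstrapping (Baird, 1995).

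### A.3 Sources of the Techniques

Algorithm 1 combines the partialling-out idea of Robinson (1988), the one-point monotonicity analysis of Kakade et al. (2011), and the online Newton step of Hazan et al. (2007). Its new ingredient is Lemma 2.

Vanishing low-degree Fourier coefficients are the known source of hardness for planted constraint problems (Feldman et al., 2015). Daniely (2016) derives hardness of improper learning from noisy parities. Kane et al. (2022) prove a computational gap under value realizability in multi-step reinforcement learning. Proposition 1 is a relative of the fundamental theorem of projective geometry. Our contribution on this side is to produce the Fourier cancellation inside every objective and preference model that Theorem 2 leaves out.

## B Proofs for Section 3

Fix $x$ and $\theta\in\Theta$. Write

$$\delta=\langle\theta-\theta^\star,\psi\rangle,\qquad \mathsf Df=\mathbb E_{\pi_\theta}f-\mathbb E_{\pi^\star}f,\qquad V=\mathsf D\delta .$$

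Along $\theta_u=\theta^\star+u(\theta-\theta^\star)$ we have $\mathsf Df=\int_0^1\mathrm{Cov}_{\pi_{\theta_u}}(f,\delta)\,du$. Coverage and Cauchy–Schwarz give

$$0\le V\le K\|\delta\|_x^2,\qquad|\mathsf Df|\le\sqrt{KV}\,\|f\|_x .\tag{2}$$

### B.1 The Implicit Reward (Lemma 1)

*Proof.* Let $J_\theta$ be the objective with reward $r_\theta$, and let $B_h\ge0$ be the Bregman divergence of $h$. Substituting the definition of $r_\theta$ gives

$$J_\theta(\pi_\theta)-J_\theta(\pi)=\beta\,\mathrm{KL}_\rho(\pi\|\pi_\theta)+\lambda\,\mathbb E_xB_h\big(C(x,\pi),C(x,\pi_\theta)\big).$$

This proves sufficiency and the first inequality. Necessity is the first-order condition at the full-support policy $\pi_\theta$.

Since $J_\theta(\pi^\star)\le J_\theta(\pi_\theta)$, we have $J(\pi^\star)-J(\pi_\theta)\le\mathbb E_x\mathsf D(r_\theta-r)$. Monotonicity of $\nabla h$ and (2) give

$$\beta V\le\mathsf D(r_\theta-r)\le\sqrt{KV}\,\|r_\theta-r\|_x .$$

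Hence $\sqrt V\le\sqrt K\|r_\theta-r\|_x/\beta$, and so $\mathsf D(r_\theta-r)\le K\|r_\theta-r\|_x^2/\beta$. □

### B.2 Monotonicity after Residualization (Lemma 2)

Let $a$ minimize $\|\delta-\langle a,\varphi\rangle\|_x^2+\gamma\|a\|^2$. Let $W$ be the minimum value, and put $g=\delta-\langle a,\varphi\rangle$. Both $a$ and $g$ are linear in $\theta-\theta^\star$, so $W$ is a convex quadratic function of $\theta$. The normal equations read

$$\mathbb E_{\nu_x}[\Delta\varphi\,\Delta g]=\gamma a,\qquad\text{hence}\qquad(g,\delta)_x=\|g\|_x^2+\gamma\|a\|^2=W.\tag{3}$$

The empirical counterparts are $\hat a=\hat A(\theta-\theta^\star)$ and $\hat g=\delta-\langle\hat a,\varphi\rangle$.

**Lemma 2.** *Under (1) and Assumption 1,*

$$(g,r_\theta-r)_x\ge\tfrac34\beta W,\qquad\|r_\theta-r\|_x^2\le\beta^2\kappa^3W .$$

*If $N\ge16\kappa^5$, then also $\mathbb E(\hat g,r_\theta-r)_x\ge\beta W/2$ and $\mathbb E\|\hat g\|_x^2\le2W$.*

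*Proof.* Put $w=\mathsf D\varphi\in\mathbb R^d$. By (1), $r_\theta-r=\beta\delta+\mu\langle w,\varphi\rangle$ for some $\mu\in[0,1]$. Also $\langle a,w\rangle=\mathsf D(\delta-g)=V-\mathsf Dg$. By (3) and (2),

$$\begin{aligned}(g,r_\theta-r)_x&=\beta W+\mu\gamma\langle a,w\rangle\\&\ge\beta W+\mu\gamma\big(V-\sqrt{KV}\|g\|_x\big)\\&\ge\beta W-\tfrac14\gamma K\|g\|_x^2\ \ge\ \tfrac34\beta W .\end{aligned}$$

Every vector $e$ satisfies $\|\langle e,\varphi\rangle\|_x\le\sqrt L\|e\|$. Thus (2) gives $\|w\|\le K\sqrt L\|\delta\|_x$, and

$$\|r_\theta-r\|_x\le(\beta+KL)\|\delta\|_x=\beta\kappa\|\delta\|_x .$$

Cauchy–Schwarz gives $\|\delta\|_x\le\|g\|_x+\sqrt L\|a\|\le\sqrt{\kappa W}$. This proves the second bound.

Finally, with $\hat\Sigma=\frac1N\sum_i\Delta\varphi_i\Delta\varphi_i^\top$,

$$\hat a-a=(\gamma I+\hat\Sigma)^{-1}\Big(\tfrac1N\textstyle\sum_i\Delta\varphi_i\Delta g_i-\gamma a\Big).$$

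By (3), the last factor is centered, and its second moment is at most $LW/N$. Therefore

$$\mathbb E\|\hat g-g\|_x^2\le\frac{L^2W}{\gamma^2N}\le\frac{W}{16\kappa^3}.$$

Replacing $g$ by $\hat g$ changes the expected inner product with $r_\theta-r$ by at most $\beta W/4$. It also gives $\mathbb E\|\hat g\|_x^2\le(5/4)^2W\le 2W$. □

### B.3 Convergence of the Algorithm (Theorem 2)

*Proof.* Let $X_t=\langle v_t,\theta_t-\theta^\star\rangle=(\bar\sigma(\Delta\hat r)-z)\Delta\hat g$. Condition on $\theta_t=\theta$ and on $x$. The labeled pair, $\hat r$ and $\hat g$ are then independent.

**One step.** Since $|\bar\sigma(\Delta\hat r)-z|\le U$, Lemma 2 gives $\mathbb EX_t^2\le2U^2W$. We claim that

$$\mathbb EX_t\ge\sigma_0\big(\beta W/4-2\zeta^2/\beta\big).\tag{4}$$

If $h$ is affine, then $Q=0$, $\hat g=\delta$ and $\hat r-r=\beta\delta$. The slope of $\bar\sigma$ is at least $\sigma_0$, so $\mathbb EX_t\ge\sigma_0\beta W$.

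If $\sigma$ is linear, then for every $f$,

$$\mathbb E[(z-\tfrac12)\Delta f\mid x]=\sigma_0(r,f)_x .\tag{5}$$

Hence $\mathbb EX_t=\sigma_0\,\mathbb E(\hat g,r_\theta-r+b)_x$, where $b=\mathbb E\hat r-r_\theta$. For quadratic $h$ we have $b=0$. Otherwise (1) gives

$$\|b\|_x\le\sqrt L\;\mathbb E\big\|(\lambda Q)^{1/2}(\hat C-C(x,\pi_\theta))\big\|\le L/\sqrt{N'} .$$

In both cases $\mathbb E|(\hat g,b)_x|\le\zeta\sqrt{2W}\le\beta W/4+2\zeta^2/\beta$. Lemma 2 now yields (4).

In the linear case, (5) is the only property of the labels that we use. It holds with $\sigma_0=1$ for any preference kernel when pairs are independent reference draws and $r$ is the win rate. Indeed, both sides then equal $2\,\mathrm{Cov}_{\pi_{\rm ref}}(r,f)$.

**Summation.** Projection onto $\Theta$ does not increase the $H_t$-distance to $\theta^\star$, so

$$\|\theta_{t+1}-\theta^\star\|_{H_t}^2\le\|\theta_t-\theta^\star\|_{H_{t-1}}^2+X_t^2-\tfrac2\alpha X_t+\alpha^{-2}v_t^\top H_t^{-1}v_t .$$

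We have $v_t^\top H_t^{-1}v_t\le\log(\det H_t/\det H_{t-1})$. Also $\|\hat A\|_{\rm op}\le B\sqrt L/\gamma$, so $\alpha\|v_t\|\le\alpha U\kappa B\le\kappa$. Summing and using $\|\theta^\star\|^2\le p$ gives

$$\sum_tX_t\le\frac\alpha2\sum_tX_t^2+\frac p{2\alpha}\big(1+\log(1+n\kappa^2)\big).$$

Take expectations and write $\overline W(\theta)=\mathbb E_xW$. By (4) and the choice of $\alpha$,

$$\frac{\sigma_0\beta}8\sum_t\mathbb E\,\overline W(\theta_t)\le\frac{4U^2p}{\sigma_0\beta}\big(1+\log(1+n\kappa^2)\big)+\frac{2n\sigma_0\zeta^2}\beta .$$

Lemmas 1 and 2 give $J(\pi^\star)-J(\pi_{\bar\theta})\le K\beta\kappa^3\,\overline W(\bar\theta)$. Convexity of $\overline W$ completes the proof. □

## C Proofs for Section 4

### C.1 Rigidity (Proposition 1)

*Proof.* We first show that $\nabla h$ maps each segment into a line. Let the segment have direction $u$.

- If $\partial_uh$ is constant on it, then $u^\top\nabla^2h\,u=0$ there. Positive semidefiniteness gives $\nabla^2h\,u=0$, so $\nabla h$ is constant on the segment.
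- Otherwise, for each $v$, the affine relation between $\partial_uh$ and $\partial_vh$ has a nonzero coefficient on $\partial_vh$. Every coordinate of $\nabla h$ is then an affine function of $\partial_uh$.

If the Hessian vanishes identically, $h$ is affine. Otherwise choose a point where it equals some $H\ne0$. Translate this point to $0$, and subtract a linear function so that $\nabla h(0)=0$. The image of $[0,c]$ starts at $0$ with tangent $Hc$. Hence

$$\nabla h(c)\in\mathbb R\,Hc\qquad\text{whenever }Hc\neq0 .\tag{6}$$

**Rank one.** If $H=ww^\top$, then (6) and continuity give $\nabla h\in\mathbb Rw$ everywhere. The slices of $\mathcal U$ are convex, so $h$ is a function of $\langle w,c\rangle$.

**Rank at least two.** Change coordinates linearly so that $c=(c',c'')$ and $Hc=(c',0)$. Work on a small product of balls around $0$. By (6), $h$ is independent of $c''$. It is also constant on spheres in $c'$, because they are connected. Thus $\nabla h=\mu(\|c'\|)(c',0)$, with $\mu(0^+)=1$. Shrink the balls so that $\mu>0$.

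Take small nonzero orthogonal vectors $u,v$ in the first block. The gradients at $u\pm v$ determine the line $\mu(\|u+v\|)u+\mathbb Rv$. The gradient at $u$ must lie on it, so $\mu(\|u\|)=\mu(\|u+v\|)$. Therefore $\mu\equiv1$, and the Hessian equals $H$ near $0$.

The same argument applies at every point where the Hessian equals $H$. The set of such points is thus open and closed, so it is all of $\mathcal U$. □

**Entropy.** Start at the uniform state and take $u=(1,-1,0,\dots)$ and $v=(1,0,-1,\dots)$. The curve is $\big(\log\frac{a+\xi}{a-\xi},\log\frac{a+\xi}a\big)$ for some $a>0$. A polynomial relation between $\log(a+\xi)$ and $\log(a-\xi)$ would persist under analytic continuation around $\pm a$. The polynomial would then vanish on a translate of $2\pi i\,\mathbb Z^2$, so it would be zero.

### C.2 From Hidden Feedback to Hardness (Lemma 3)

Given $\ell$, take $q$ from Assumption 2 with exponent $\ell+2$, and put $D=q^2$. Both constructions use the following frame, with constants $m>D$ and $\tau>0$.

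A prompt is a uniform tuple $x=(i_1,\dots,i_m)$ of distinct elements of $[p]$. For $\theta^\star\in\{\pm1\}^p$, its *pattern* is $s=(\theta^\star_{i_1},\dots,\theta^\star_{i_m})$. The map $s\mapsto t_s=\sum_l2^{-l}s_l$ is a bijection onto a grid $\mathcal T\subset(-1,1)$ with spacing $\varrho=2^{1-m}$. We use it to identify vectors indexed by patterns with vectors indexed by $\mathcal T$.

For real $t$, let $G_t$ be the distribution on $\mathcal T$ with $G_t(j)\propto e^{-\tau(j-t)^2}$. The matrix $G=(G_t(j))_{t,j\in\mathcal T}$ is a row-normalized Gaussian kernel matrix. It is therefore invertible and fixes constant vectors. It tends to the identity as $\tau\to\infty$.

Each response has a coordinate $j\in\mathcal T$, whose reference marginal is $G_0$. Take $\Theta=[-1,1]^p$ and

$$\psi(x,y)=2\tau j\sum_{l\le m}2^{-l}\mathbf e_{i_l}.$$

Then $\langle\theta^\star,\psi\rangle=2\tau t_sj$, and $j$ has law $G_{t_s}$ under $\pi_{\theta^\star}$. We may take $B=4\tau$, and every $\pi_\theta$ is within a factor $e^{4\tau}$ of $\pi_{\rm ref}$. We set $r=r_{\theta^\star}$, so realizability holds by Lemma 1. The response set, $\pi_{\rm ref}$, $\phi$, $\nu_x$, $\lambda$ and $\beta$ will not depend on $x$ or $p$.

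Write $\chi_S(s)=\prod_{l\in S}s_l$. Call the feedback *hidden* if all feedback at a prompt can be generated, without knowing $s$, from one draw $\omega$ on a fixed finite set, whose law $P_s(\omega)=\sum_S\hat P_S(\omega)\chi_S(s)$ satisfies

$$\hat P_S=0\ \text{ for }1\le|S|\le D,\qquad|\hat P_S|\le4^{-m}\hat P_\emptyset\ \text{ for }|S|>D.\tag{7}$$

**Lemma 3.** *If the feedback is hidden, there is $\epsilon>0$, independent of $p$, that no learner running in time $O(p^\ell)$ achieves.*

*Proof.* Suppose such a learner exists. We build a distinguisher for noisy $q$-parities on the variables $\{0,\dots,p\}$. Assume for now that the labels are planted and $\theta^\star_0=1$.

**Longer parities.** Samples that avoid $0$ are noisy $q$-parities on $[p]$. Samples that contain $0$ are noisy $(q-1)$-parities on $[p]$. Either kind takes $O(p)$ draws in expectation.

Every integer above $D$ is a sum of copies of $q$ and $q-1$. Given $S\subseteq[m]$ with $|S|>D$, collect $n_S\le m$ samples whose sizes sum to $|S|$, retrying until their supports are disjoint. Place their indices in random order in the positions $S$. Fill the other positions with uniform unused indices. The resulting prompt is uniform, and the product $b$ of the labels satisfies $\mathbb E[b\mid x]=2^{-n_S}\chi_S(s)$.

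**Simulating feedback.** Choose $S\subseteq[m]$ uniformly. If $|S|\le D$, draw a uniform prompt and $\omega\sim\hat P_\emptyset$. Otherwise construct $(x,b)$ as above and draw $\omega$ from

$$\hat P_\emptyset+2^{m+n_S}\,b\,\hat P_S .$$

This vector is nonnegative by (7). It sums to one because $\sum_\omega\hat P_S(\omega)=0$. The prompt is independent of $S$, so the conditional law of $\omega$ given $x$ is exactly $P_s$. Run the learner on this feedback to obtain $\hat\pi$.

**Testing.** The $2^m$ laws $G_{t_s}$ are distinct. Hence a constant number $T$ of responses from $\pi^\star(\cdot|x)$ identifies $s$ with probability $0.99$. By Lemma 1 and Markov's inequality, $\mathrm{KL}_\rho(\hat\pi\|\pi^\star)\le10\epsilon/\beta$ with probability at least $0.9$.

On that event, apply the same decoder to $T$ responses from $\hat\pi$. By Pinsker's inequality, it errs on a uniform prompt with probability at most $0.01+\sqrt{5T\epsilon/\beta}$. Choose $\epsilon$ so that this is at most $0.1$.

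Now place a fresh $q$-parity that avoids $0$ in the first $q$ positions of a uniform prompt. Decode $s$ and predict the parity. The product of the prediction and the label has mean at least $0.4$. Accept if its average over a large constant number of tests exceeds $0.2$.

Stop the learner at its time bound, and stop the whole procedure after $p^{\ell+2}$ steps. The second cutoff occurs with probability $o(1)$. Since $\theta^\star_0=1$ with probability $1/2$, planted inputs are accepted with probability at least $0.4$. Uniform labels are independent of the predictions, so they are accepted with probability at most $0.1$. This contradicts Assumption 2. □

### C.3 Cancelling Low Degrees (Lemma 4)

Let $m=M(2D+1)$, and split the coordinates of $s$ into $M$ blocks of size $2D+1$. Fix a surjection $\iota:\{\pm1\}^m\to[M]$ that depends only on the $M$ block parities.

**Lemma 4.** *Let $\Gamma$ be a $C^1$ curve in $\mathbb R^M$, and suppose that $\Gamma'(\bar\xi_1),\dots,\Gamma'(\bar\xi_M)$ are linearly independent. For each $s$, let $\Gamma_s(\xi,\eta)$ be $C^1$ near $(\bar\xi_{\iota(s)},0)$, with $\Gamma_s(\xi,0)=\Gamma(\xi)$. Then for all small $\eta$ there are numbers $\xi_s$ such that $s\mapsto\Gamma_s(\xi_s,\eta)$ has no Fourier coefficients of degrees $1,\dots,D$. Moreover, $\xi_s\to\bar\xi_{\iota(s)}$ as $\eta\to0$.*

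*Proof.* Let $\mathcal P$ be the space of functions on $\{\pm1\}^m$ of degree at most $D$, and let $\Pi$ be the coordinatewise projection onto it. For $g=(g_1,\dots,g_M)\in\mathcal P^M$ near zero, define

$$\Psi(g,\eta)=\Pi\Big[s\mapsto\Gamma_s\big(\bar\xi_{\iota(s)}+g_{\iota(s)}(s),\eta\big)\Big]\in\mathcal P^M .$$

The indicator of $\{\iota=i\}$ equals its mean $w_i>0$ plus characters of degree at least $2D+1$. Thus $\Pi[\mathbf 1_{\iota=i}\,f]=w_if$ for every $f\in\mathcal P$. It follows that $\Psi(0,0)$ is a constant function and that

$$\partial_g\Psi(0,0)[g]=\sum_iw_i\,\Gamma'(\bar\xi_i)\,g_i .$$

This map is invertible, by linear independence. The implicit function theorem gives $g(\eta)\to0$ with $\Psi(g(\eta),\eta)=\Psi(0,0)$. □

### C.4 Linear Preferences (Theorem 3, Setting 1)

*Proof.* Let $c_0,u,v$ witness that $h$ is $k$-curved. Put $I=\{\xi:c_0+\xi u\in\mathcal U\}$ and

$$F(\xi,\xi')=(\partial_uh,\partial_vh)(c_0+\xi u+\xi'v).$$

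Let $\mathrm{mon}:\mathbb R^2\to\mathbb R^M$ list the monomials of degrees $1,\dots,k$, and set $\Gamma(\xi)=\mathrm{mon}\,F(\xi,0)$.

The derivatives of $\Gamma$ span $\mathbb R^M$. Otherwise a nontrivial combination of monomials would be constant on the curve, contradicting $k$-curvedness. Choose $\bar\xi_1,\dots,\bar\xi_M\in I$ with independent derivatives. Then choose $\tau$ so large that $G^{-1}(\bar\xi_{\iota(s)})_s$ has all its entries in $I$.

If $h$ is analytic, the derivatives span on every subinterval of $I$. We may then fix $\tau=\frac14\log2$ first. Taking the $\bar\xi_i$ close to one point of $I$ gives the same conclusion, because $G^{-1}$ fixes constants.

**The instance.** Let $\bar\jmath_s$ be the mean of $G_{t_s}$, and define

$$Z_s(\xi,\eta)=F(\xi,-\eta\bar\jmath_s)-(0,\eta t_s).$$

Apply Lemma 4 to $\Gamma_s=\mathrm{mon}\,Z_s$ with a small $\eta>0$. Write $Z_s=Z_s(\xi_s,\eta)$ and $f=G^{-1}(\xi_s)_s$. Take the response set $\mathcal T$, the reference $G_0$, and

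$$\phi(j)=c_0+f_ju-\eta jv,\qquad\beta=\lambda\eta^2/(2\tau).$$

For small $\eta$ these features lie in $\mathcal U$. Independent reference pairs give coverage with $K=e^{4\tau}$.

The state of $\pi^\star$ at pattern $s$ is $c_0+\xi_su-\eta\bar\jmath_sv$. Put $d_j=(f_j,-\eta j)$. Up to a function of the prompt,

$$r(x,j)=2\beta\tau t_sj+\lambda\langle F(\xi_s,-\eta\bar\jmath_s),d_j\rangle=\lambda\langle Z_s,d_j\rangle .$$

Neither $Z_s$ nor $d_j$ depends on $\lambda$, which we now choose small.

**The feedback is hidden.** Draw $\omega_1,\dots,\omega_k$ independently from $\{(\pm1,0),(0,\pm1)\}$, giving the point $e$ probability $\frac14+\frac{\sqrt\lambda}2\langle Z_s,e\rangle$. Each draw has mean $\sqrt\lambda Z_s$. Answer the $i$th comparison $(j,j')$ with a Bernoulli label of mean

$$\tfrac12+\sigma_0\sqrt\lambda\,\langle\omega_i,d_j-d_{j'}\rangle .$$

For small $\lambda$ all these probabilities are valid, and all reward gaps lie in the domain of $\sigma$. Given $s$ and the earlier answers, the label has mean $\frac12+\sigma_0\Delta r$. The simulation is therefore exact, even for adaptive comparisons.

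The law of $\omega=(\omega_1,\dots,\omega_k)$ is a polynomial of degree at most $k$ in $Z_s$. By Lemma 4, its Fourier coefficients of degrees $1,\dots,D$ vanish. It tends to the uniform law as $\lambda\to0$, so (7) holds for small $\lambda$. Lemma 3 completes the proof. □

### C.5 Nonlinear Preferences (Theorem 3, Setting 2)

*Proof.* Since $h$ is not affine, there are $c_0$ and $u$ such that $F(\xi)=\partial_uh(c_0+\xi u)$ has $F'(0)>0$. By moving $c_0$ slightly along $u$, and reversing and shrinking $u$ if needed, we may assume that $F(0)>0$ and $c_0\pm u\in\mathcal U$.

Consider $\Lambda(w)=\sigma'(2w)/\sigma'(w)$ for $w>0$ with $2w$ in the domain of $\sigma$. If $\Lambda$ were constant, letting $w\to0$ would show that it equals $1$. Then $\sigma'(w)=\sigma'(w/2)=\dots=\sigma'(0)$, and $\sigma$ would be linear. So there is $w_0>0$ at which $\Lambda$ is not locally constant.

Put $\lambda=w_0/F(0)$ and

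$$\Gamma_s(\xi,\eta)=\big(\sigma(\lambda F(\xi)),\ \sigma(2\lambda F(\xi)+\eta t_s)\big).$$

At $\eta=0$ and small $\xi$, the derivative in $\xi$ is a positive multiple of $(1,2\Lambda(\lambda F(\xi)))$. Lemma 4 therefore applies with $M=2$, $\bar\xi_1=0$, and suitable $\bar\xi_2$ arbitrarily close to $0$.

**The instance.** Fix $\tau=\frac14\log2$. Choose $\bar\xi_2$, and then $\eta>0$, small enough that $f=G^{-1}(\xi_s)_s$ satisfies $|f_j|<2/3$. Responses are pairs $(j,a)\in\mathcal T\times\{-1,0,1\}$, with

$$\pi_{\rm ref}(j,a)=G_0(j)\Big(\frac13+\frac{af_j}2\Big),\qquad\phi(j,a)=c_0+au,\qquad\beta=\frac\eta{2\tau\varrho}.$$

Under every $\pi_\theta$, the conditional mean of $a$ given $j$ is $f_j$. The state of $\pi^\star$ is therefore $c_0+\xi_su$. Up to a function of the prompt,

$$r(x,(j,a))=\eta t_sj/\varrho+\lambda F(\xi_s)\,a .$$

Let $\nu_x$ be uniform on the set $E$ of ordered pairs of the following two kinds:

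- $(j,a)$ against $(j,a-1)$, with reward gap $\lambda F(\xi_s)$;
- $(j+\varrho,1)$ against $(j,-1)$, with reward gap $2\lambda F(\xi_s)+\eta t_s$.

These pairs form a path through all responses. By Cauchy–Schwarz, every function $g$ satisfies $(\max g-\min g)^2\le|E|^2\|g\|_x^2$. Coverage thus holds with $K=|E|^2$. The gaps are close to $w_0$ and $2w_0$, so they lie in a compact subinterval of the domain of $\sigma$.

**The feedback is hidden.** Let $\omega$ consist of the compared pair and its label. Its law is an affine function of $\Gamma_s(\xi_s,\eta)$, so its Fourier coefficients of degrees $1,\dots,D$ vanish. As $\bar\xi_2$ and $\eta$ become small, this law approaches a strictly positive law that does not depend on $s$. Hence (7) holds, and Lemma 3 completes the proof. □
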